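# A Larger Coarse Space Can Destroy PCG Scalability for High-Contrast Scalar Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enlarging the coarse space of a two-level additive Schwarz preconditioner can at most double the condition number. It is shown that it can nevertheless destroy the scalability of the preconditioned conjugate gradient (PCG) method. The setting is a coefficient with values $1$ and $\alpha$, inclusions of at most subdomain size, a fixed ratio $H/h$ and tolerance, exact arithmetic, and the worst initial error. For a class of local coarse spaces of bounded energy, every eigenvalue is determined up to a constant factor by the values of the coarse basis functions on the inclusions. When periodic inclusions cross the edges of a square decomposition, the algebraic RGDSW coarse space has checkerboard modes that fill the spectral gap. On the unit square, PCG then needs at least of order $\min\{1/H,\sqrt\alpha\}$ iterations, while a subspace of at most half the dimension needs $O(\ln\alpha)$. On a strip of $N$ subdomains with a suitable medium, $O(\ln\alpha)$ iterations suffice without any coarse space, and adding RGDSW raises the count to order $\min\{N,\sqrt\alpha\}$.

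## 1 Introduction

We ask whether a coarse space can slow down the preconditioned conjugate gradient (PCG) method. The system $A\mathbf u=\mathbf b$ comes from a finite element discretization of

$$-\nabla\cdot(\mathcal C\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^d$, $d=2,3$, and $\mathcal C$ takes the values $1$ and $\alpha\ge2$. Subdomains $\Omega_1,\dots,\Omega_N$ of size $H$ are extended to overlapping subdomains $\Omega_i'$, with restriction matrices $R_i$. The columns of $\Phi$ span a coarse space $V_0$. The two-level overlapping additive Schwarz (2-OAS) operator is

$$\tilde A=\Big(\Phi A_0^{-1}\Phi^T+\sum_{i=1}^N R_i^TA_i^{-1}R_i\Big)A=P_0+\sum_{i=1}^NP_i, \tag{2}$$

where $A_0=\Phi^TA\Phi$, $A_i=R_iAR_i^T$, and the $P_i$ are $A$-orthogonal projections. We denote its spectrum by $\sigma=\{\lambda_1\le\lambda_2\le\dots\}$ and its condition number by $\kappa$.

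Given $0<\epsilon\le1/2$, let $m$ be the number of PCG iterations needed, in exact arithmetic, to reduce the $A$-norm of every initial error by the factor $\epsilon$. By a theorem of Greenbaum [11], the usual min-max bound is attained at each step by some initial error. Hence

$$m=\min\{\deg r:\ r(0)=1,\ |r|\le\epsilon\text{ on }\sigma\}. \tag{3}$$

The condition number suggests that a coarse space does no harm. Enlarging $V_0$ adds a projection to $\tilde A$, so no eigenvalue decreases and $\kappa$ at most doubles; see [14] for a related monotonicity result for deflation. However, a smaller condition number need not mean faster convergence [8].

High-contrast problems show how little $\kappa$ can say. Alves, Heinlein and Hajibeygi [1] compared three coarse spaces: the algebraic multiscale solver (AMS) [17], generalized Dryja–Smith–Widlund (GDSW) [6], and reduced-dimension GDSW (RGDSW) [7]. For channels crossing the interface, all three had $\kappa$ of order $\alpha$. Only for RGDSW did the spectrum stretch and the iteration count keep growing with $N$. Soliman, Cumaru and Heinlein [15] captured this difference with a multi-cluster iteration bound evaluated from Ritz values, and proposed a priori estimates of the cluster edges as future work. Neither paper identifies the cause of the stretching.

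Earlier a priori results bound the condition number [10] or the number of small eigenvalues [9, 18]. For nearly singular problems, a kernel decomposition condition gives robustness [13], and [3] quantifies the smallest eigenvalue when it fails. These results do not locate the eigenvalues between the clusters as $N$ grows.

In this work, we locate every eigenvalue up to a constant factor for two-valued media with small inclusions (Thm. 1). For periodic media in two dimensions, we turn this into a lower bound on $m$ (Thm. 2). We then show that RGDSW can be slower, by an unbounded factor, than one of its own subspaces and, on a strip, than no coarse space at all (Thm. 3). All constants may depend on $H/h$.

## 2 A priori cluster edges

Let $V$ be the space of complex-valued $P_1$ or $Q_1$ functions that vanish on $\partial\Omega$, on a shape-regular, quasi-uniform mesh of size $h$. The local space $V_i$ is spanned by the basis functions of the nodes in the open set $\Omega_i'$, and every interior node lies in some $\Omega_i'$. We set

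$$a(v,w)=h^{2-d}\int_\Omega\mathcal C\,\nabla v\cdot\nabla\bar w,\qquad a(v)=a(v,v).$$

The contribution of an element $\tau$ is $a_\tau$, and $|v|$ is the Euclidean norm of the nodal vector.

The *inclusions* are the connected components of the union of the closed elements on which $\mathcal C=\alpha$. An inclusion is *crossing* if no single $\Omega_i'$ contains all its nodes. We assume the following for some integer $\nu$.

**(A1)** The coefficient is constant on each element, and no inclusion meets $\partial\Omega$. Each inclusion and each $\overline{\Omega_i'}$ is a connected union of at most $\nu$ elements.

**(A2)** Each coarse basis function $\phi_p$ has $a(\phi_p)\le\nu$ and is supported in a connected union of at most $\nu$ elements. There are nodes $x_p$, in no crossing inclusion, with $\phi_p(x_{p'})=\delta_{pp'}$. Finally, $\sum_p\phi_p=1$ on every element that cannot be joined to $\partial\Omega$ by a chain of at most $\nu$ elements.

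The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to constants that depend only on $\nu$ and the mesh regularity. Two nodes are *nearby* if a chain of $O(1)$ elements joins them. We use repeatedly that

$$a_\tau(v)\asymp\mathcal C|_\tau\,\max_{x,x'\in\tau}|v(x)-v(x')|^2 .$$

Thus the squared difference of $v$ at nearby nodes is controlled by the energy on the chain, with a gain of $1/\alpha$ if the chain lies in an inclusion.

Choose a node $y_l$ in each crossing inclusion, $l=1,\dots,q$, and define

$$Ev=(v(y_l))_l,\qquad Jv=(v(x_p))_p,\qquad Q=E\Phi=(\phi_p(y_l))_{l,p}.$$

Let $Zy\in V$ equal $y$'s $l$-th entry at the nodes of the $l$-th crossing inclusion, and zero at all other nodes. Since $Zy$ is constant on every inclusion,

$$a(Zy)\lesssim|y|^2,\qquad EZ=I,\qquad JZ=0. \tag{4}$$

Equip $\mathbb V=V_0\times\dots\times V_N$ with the squared norm $\sum_ia(v_i)$, and let $S:\mathbb V\to V$ be summation. Then $S^*v=(P_iv)_i$ and $\tilde A=SS^*$. As for any surjective $S$,

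$$b(v):=a(\tilde A^{-1}v,v)=\min\Big\{\sum_{i\ge0}a(v_i):\ \sum_{i\ge0}v_i=v\Big\};$$

cf. [16, Ch. 2]. Let $b_{\rm loc}$ be the same minimum with $v_0=0$.

**Lemma 1.** *Under (A1) and (A2), all $v,w\in V$ and all coefficient vectors $z$ satisfy*

$$b_{\rm loc}(w)\asymp a(w)+|w|^2+\alpha|Ew|^2, \tag{5}$$

$$a(\Phi z)+|\Phi z|^2\lesssim|z|^2,\qquad a(\Phi Jv)+|v-\Phi Jv|^2\lesssim a(v). \tag{6}$$

*Proof.* Let $w=\sum_{i\ge1}w_i$ with $w_i\in V_i$. Each $w_i$ vanishes on $\partial\Omega_i'$, so $|w_i|^2\lesssim a(w_i)$. It also vanishes at some node of every crossing inclusion, so $\alpha|w_i(y_l)|^2$ is controlled by its energy on the $l$-th one. Bounded overlap gives the lower bound in Eq. 5.

For the upper bound, assign each interior node to one $\Omega_i'$ containing it, keeping the nodes of each non-crossing inclusion together. Let $w_i$ agree with $w$ at the nodes assigned to $\Omega'_i$ and vanish at the others. We estimate $\sum_ia(w_i)$ in three parts.

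- The elements with $\mathcal C=1$ contribute $\lesssim|w|^2$.
- A non-crossing inclusion contributes the energy of $w$ on it.
- The $l$-th crossing inclusion contributes $\lesssim\alpha\sum_x|w(x)|^2$, summed over its nodes. This is controlled by $\alpha|w(y_l)|^2$ plus the energy of $w$ on it.

This proves Eq. 5.

By (A2), $|\phi_p|\lesssim1$ and the supports have bounded overlap, which gives the first part of Eq. 6. For the second part, let $x$ be a node of an element $\tau$. If $\sum_p\phi_p=1$ on $\tau$, then

$$\Phi Jv-v(x)=\sum_p\big(v(x_p)-v(x)\big)\phi_p\quad\text{on }\tau.$$

The sum has $O(1)$ terms, and each involves a difference at nearby nodes. Otherwise $\tau$ is nearby $\partial\Omega$, and the values $v(x)$, $v(x_p)$ are themselves such differences. Summing over $\tau$ completes the proof. ∎

**Theorem 1.** *Assume (A1) and (A2), and let $\mu_1\le\dots\le\mu_q$ be the eigenvalues of $QQ^*$. Then*

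$$\lambda_j\asymp\alpha^{-1}+\mu_j\quad(j\le q),\qquad\lambda_j\asymp1\quad(j>q).$$

*Proof.* Put $F=E(I-\Phi J)$ and $W=(\alpha^{-1}I+QQ^*)^{-1}$. The formula for a minimum-norm solution gives

$$y^*Wy=\min\{\alpha|e|^2+|z|^2:\ e+Qz=y\}.$$

We claim that

$$b(v)\asymp a(v)+|W^{1/2}Fv|^2. \tag{7}$$

Given $Fv=e+Qz$, take $v_0=\Phi(Jv+z)$ and $w=v-v_0$. Then $Ew=e$, and Lemma 1 yields

$$b(v)\le a(v_0)+b_{\rm loc}(w)\lesssim a(v)+|z|^2+\alpha|e|^2 .$$

Conversely, let $v=v_0+w$ with $v_0\in V_0$. Since $J\Phi=I$, we have $Fv_0=0$, so $Fv=Ew-QJw$. Hence

$$|W^{1/2}Fv|^2\le\alpha|Ew|^2+|Jw|^2\lesssim b_{\rm loc}(w).$$

Also $a(v)\lesssim a(v_0)+b_{\rm loc}(w)$. Minimizing over $v_0$ proves Eq. 7.

By Eq. 6, the map $F:(V,a)\to\mathbb C^q$ has norm $\lesssim1$. By Eq. 4, it has the right inverse $Z$, also of norm $\lesssim1$. Therefore $W^{1/2}F$ has rank $q$, and its $j$-th largest singular value is comparable to that of $W^{1/2}$. The min-max principle applied to Eq. 7 gives $\lambda_j^{-1}\asymp1+(\alpha^{-1}+\mu_j)^{-1}$ for $j\le q$, and $\lambda_j^{-1}\asymp1$ otherwise. It remains to note that $\mu_j\lesssim1$ by Eq. 6. ∎

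Thm. 1 supplies the input for the cluster bounds. Suppose that $\sigma\subset[a_1,b_1]\cup[a_2,b_2]$ with $0<a_1\le a_2$ and $b_1\le b_2$. Then

$$m\lesssim\sqrt{\frac{b_1b_2}{a_1a_2}}\ \ln\frac{4b_2}{a_1}\ \ln\frac2\epsilon. \tag{8}$$

For disjoint intervals this follows from Axelsson's two-cluster bound [2], called $m_2$ in [15]. Otherwise it follows from the classical bound $m\lesssim\sqrt\kappa\ln(2/\epsilon)$.

Let $\mu^+$ be the smallest positive eigenvalue of $QQ^*$, with $\mu^+=1$ if $Q=0$. Thm. 1, Eq. 8 and the classical bound give

$$m\lesssim\min\Big\{\frac{\ln\alpha}{\sqrt{\mu^+}},\ \sqrt\alpha\Big\}\ln\frac2\epsilon. \tag{9}$$

A mode that the coarse space misses entirely, with $\mu_j=0$, joins a tight cluster and costs little. The expensive modes are those that the coarse space represents only with large coefficients.

## 3 PCG iteration lower bound

Thm. 1 alone cannot show that PCG is slow. It allows the eigenvalues to concentrate at a few points, in which case PCG terminates quickly. We now exclude this for periodic media, using the standard device of truncated Bloch waves; cf. [12].

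Scale lengths so that $H=1$, and let $\Omega=(0,n_1)\times(0,n_2)$ be divided into unit squares with a uniform square mesh. We call the configuration *periodic* if there is a configuration on $\mathbb R\times(0,n_2)$ that

- satisfies (A1) and (A2),
- is invariant under translation by $e_1=(1,0)$, and
- has the same coefficient, subdomains and coarse basis functions as $\Omega$, except within distance $\nu h$ of the two ends.

For $\xi\in\mathbb R$, let $V^\xi$ consist of the finite element functions on the infinite strip that vanish on its boundary and satisfy $v(x+e_1)=e^{\mathrm i\xi}v(x)$. Let $\mathbb V^\xi$ consist of the families $(v_0,(v_i))$ that are multiplied by $e^{\mathrm i\xi}$ under the same translation. All norms on these spaces are taken over one period. This defines a summation map $S^\xi:\mathbb V^\xi\to V^\xi$ and a finite matrix $Q(\xi)$.

Let $t_j(\xi)^2$ and $\mu_j(\xi)$ be the increasing eigenvalues of $S^\xi(S^\xi)^*$ and $Q(\xi)Q(\xi)^*$, with $t_j(\xi)>0$. They are continuous in $\xi$, because the matrices of all forms involved are.

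Every estimate in Lemma 1 is a sum of local inequalities, and all choices in Sect. 2 can be made invariant under translation. Summing over one period instead of over $\Omega$, the proof of Thm. 1 therefore gives

$$t_j(\xi)^2\asymp\alpha^{-1}+\mu_j(\xi) \tag{10}$$

for $j$ up to the number of rows of $Q(\xi)$. The remaining $t_j(\xi)$ are $\asymp1$. The constants do not depend on $\xi$ or $n_2$.

**Lemma 2.** *For a periodic configuration and $\xi\in[\pi/2,\pi]$, every $t=t_j(\xi)$ lies within $C/n_1$ of $\{0\}\cup\sqrt\sigma$.*

*Proof.* Since $t\lesssim1$, we may assume that $n_1$ is large. Let $v\in V^\xi$ be an eigenfunction with unit energy per period. The family $(v_0,(v_i))=(S^\xi)^*v/t$ has unit norm per period. On the infinite strip,

$$v_0+\sum_{i\ge1}v_i=tv,\qquad P_i(v-tv_i)=0\ \ (i\ge1),\qquad a(v-tv_0,\phi_p)=0. \tag{11}$$

Every $g\in V^\xi$ satisfies $\sqrt2\,|g(x)|\le|g(x+e_1)-g(x)|$, so $|g|^2\lesssim a(g)$ per period. In particular, $v$ and $u=Jv_0$ have Euclidean norm $\lesssim1$ per period.

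*Truncation.* Let $\chi$ be the piecewise linear function of the first coordinate that equals $1$ on $[n_1/3,2n_1/3]$ and $0$ outside $[n_1/6,5n_1/6]$. Let $\tilde\chi$ be the nodal function obtained by replacing $\chi$, on each inclusion, by one of its values there. Let $\chi_i$ be the value of $\chi$ at the center of $\Omega_i$. Define $w$ by the nodal values $\tilde\chi(x)v(x)$, and put

$$w_i=\chi_iv_i,\qquad w_0=\sum_p\chi(x_p)u_p\phi_p .$$

Suppose that a number $\theta$ is within $O(1/n_1)$ of $\tilde\chi$ on an element $\tau$. Then

$$a_\tau(w-\theta v)+\sum_{i\ge0}a_\tau(w_i-\theta v_i)\lesssim n_1^{-2}\zeta_\tau, \tag{12}$$

where

$$\zeta_\tau=a_\tau(v)+\sum_{x\in\tau}|v(x)|^2+\sum_{p:\ \phi_p|_\tau\ne0}|u_p|^2+\sum_{i\ge1}a_\tau(v_i).$$

For the first term of Eq. 12, use that $\tilde\chi$ is constant on $\tau$ whenever $\mathcal C|_\tau=\alpha$. For $i=0$, use $a(\phi_p)\lesssim1$. The terms with $i\ge1$ are immediate. The $\zeta_\tau$ sum to $O(1)$ over one period.

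By Eq. 11, the three residuals of the truncated functions are

$$\begin{aligned}
\varrho&:=\sum_{i\ge0}w_i-tw=\sum_{i\ge0}(w_i-\theta v_i)-t(w-\theta v)\quad\text{for any }\theta,\\
\varrho_i&:=P_iw-tw_i=P_i(w-\chi_iv)\quad(i\ge1),\\
\rho_p&:=a(w-tw_0,\phi_p)=a\big((w-\chi(x_p)v)-t(w_0-\chi(x_p)v_0),\ \phi_p\big).
\end{aligned}$$

They are supported in $O(n_1)$ periods. Eq. 12 and bounded overlap therefore give

$$a(\varrho)+\sum_{i\ge1}a(\varrho_i)+\sum_p|\rho_p|^2\lesssim1/n_1. \tag{13}$$

*Differencing.* Eq. 13 does not yet control the coarse residual in the energy norm, because a smooth coarse function has little energy compared with its coefficients. We therefore take a difference. Let $\hat w=w(\cdot+e_1)-w$, and let $\hat{\mathbf w}=(\hat w_i)_{i\ge0}$ be the same difference of the family $(w_i)_{i\ge0}$. The supports stay away from the ends, so $\hat w\in V$ and $\hat{\mathbf w}\in\mathbb V$.

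The norms of the first two residuals at most double. For $\psi=\Phi z\in V_0$, summation by parts gives

$$|a(\hat w-t\hat w_0,\psi)|=\Big|\sum_p\rho_p\,\overline{(z_{p-e_1}-z_p)}\Big|\lesssim n_1^{-1/2}a(\psi)^{1/2},$$

since $z_{p-e_1}$ and $z_p$ are the values of $\psi$ at nearby nodes. Altogether,

$$\|S\hat{\mathbf w}-t\hat w\|+\|S^*\hat w-t\hat{\mathbf w}\|\lesssim n_1^{-1/2}.$$

On the other hand, $\hat w=(e^{\mathrm i\xi}-1)v$ on $n_1/3-O(1)$ periods, so $\|\hat w\|\gtrsim n_1^{1/2}$. Hence $t$ is within $C/n_1$ of the spectrum of the self-adjoint operator $(g,\mathbf g)\mapsto(S\mathbf g,S^*g)$ on $V\times\mathbb V$. That spectrum is contained in $\{0\}\cup\pm\sqrt\sigma$. ∎

The next lemma converts dense eigenvalues into iterations. The weight in its proof is a familiar tool from the theory of incomplete polynomials. The two polynomial inequalities used can be found in [4].

**Lemma 3.** *If every point of $[0,\ell]$ lies within $\Delta$ of $\sqrt\sigma$, then $m\ge\ell/(128\Delta)$.*

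*Proof.* Rescale so that $\ell=1$. Since $m\ge1$, we may assume that $\Delta\le1/4$. Take $r$ from Eq. 3 and set

$$g(t)=r(t^2)(1-t^2)^{20m},\qquad G=\max_{[-1,1]}|g|\ge g(0)=1 .$$

On $[-1/4,1/4]$ we have $|r(t^2)|\le(16/15)^{20m}G$. By Chebyshev's growth inequality, $|r(t^2)|\le8^{2m}(16/15)^{20m}G$ on $[-1,1]$. For $1/2\le|t|\le1$, it follows that

$$|g(t)|\le\big(64\,(4/5)^{20}\big)^mG<G.$$

Thus $|g(t_0)|=G$ for some $t_0\in[0,1/2]$. Choose $t'\in\sqrt\sigma$ within $\Delta$ of $t_0$. Then $t'\le3/4$ and $|g(t')|\le\epsilon\le G/2$. Since $\deg g\le42m$, Bernstein's inequality gives $|g'|\le64mG$ on $[0,3/4]$. Hence $G/2\le64mG\Delta$. ∎

**Theorem 2.** *Consider a periodic configuration satisfying (A1) and (A2). Suppose that, for some $j$, we have $\mu_j(\pi/2)\ge c_0>0$ and $\mu_j(\pi)\le\beta^2$, where $\beta\ge0$. Then, with a constant that also depends on $c_0$,*

$$m\gtrsim\big(n_1^{-1}+\alpha^{-1/2}+\beta\big)^{-1}.$$

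*Proof.* By Eq. 10, $t_j(\pi)\lesssim\alpha^{-1/2}+\beta$ and $\ell:=t_j(\pi/2)\gtrsim1$. Put $t_*=t_j(\pi)+2C/n_1$, with $C$ from Lemma 2. If $t_*\ge\ell$, the claim follows from $m\ge1$.

Otherwise, by continuity, every $t\in[t_*,\ell]$ equals $t_j(\xi)$ for some $\xi\in[\pi/2,\pi]$. Such a $t$ is farther than $C/n_1$ from zero, so it is within $C/n_1$ of $\sqrt\sigma$ by Lemma 2. Now apply Lemma 3 with $\Delta=t_*+C/n_1$. ∎

## 4 Comparison of coarse spaces

We keep the rectangle of Sect. 3, with $n_1\ge3$, $n_2\ge2$, $Q_1$ elements and overlap $h\le\delta\le H$. All constants now depend only on $H/h$.

The medium is a pattern of period $H$ in both directions, from which the inclusions meeting $\partial\Omega$ are deleted. Each inclusion of the pattern either lies inside a subdomain, or meets the subdomain boundaries only in one segment of one edge, at distance at least $2h$ from its endpoints. Each horizontal interface edge meets $k_1\ge1$ crossing inclusions, and each vertical one meets $k_2\ge0$. We choose the nodes $y_l$ on the edges.

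All coarse basis functions below are discrete harmonic extensions of interface values.

- **RGDSW** is the algebraic option 1 of [7], as used in [1]. The function $\phi_p$ equals $1$ at the interior vertex $p$ and $1/2$ on the adjacent open edges, or $1$ on an adjacent edge that ends on $\partial\Omega$.
- **Paired RGDSW** groups the vertices of each row into consecutive pairs, with one triple if necessary, and sums the RGDSW functions in each group.
- **GDSW** uses the indicators of the vertices and of the open edges.
- **AMS** is taken in its multiscale finite element form, with decoupled edges. On each edge, $\phi_p$ solves the one-dimensional diffusion problem with end values $1$ at $p$ and $0$ otherwise. The conductance of a mesh side is the mean of the two adjacent coefficient values.

The first three spaces are nested:

$$V_0^{\rm paired}\subset V_0^{\rm RGDSW}\subset V_0^{\rm GDSW},\qquad\dim V_0^{\rm paired}\le\tfrac12\dim V_0^{\rm RGDSW}.$$

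All four satisfy (A2). The interface values lie in $[0,1]$ and vary by $O(1/\alpha)$ on each inclusion; for AMS this holds because the flux along an edge is at most $1$. Extend these values by one of their own values on each inclusion that meets the interface, and by zero elsewhere. This extension has energy $\lesssim1$, and the harmonic extension has no more. For $x_p$ we take a vertex or, for a GDSW edge function, an edge node next to an endpoint. The partition of unity holds on all subdomains not touching $\partial\Omega$.

**Theorem 3.** *In this setting, let $\gamma=n_1^{-2}+k_2n_2^{-2}$.*

*(a) For RGDSW, the first $q-(n_1-1)(n_2-1)$ eigenvalues are $\asymp1/\alpha$, and the next one is $\asymp\gamma+1/\alpha$. Moreover,*

$$\min\{\gamma^{-1/2},\sqrt\alpha\}\ \lesssim\ m\ \lesssim\ \min\{\gamma^{-1/2}\ln\alpha,\sqrt\alpha\}\,\ln(2/\epsilon).$$

*(b) For paired RGDSW and for GDSW, $m\lesssim\ln\alpha\,\ln(2/\epsilon)$.*

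*(c) Without a coarse space, $m\lesssim n_2\ln(\alpha n_2)\ln(2/\epsilon)$.*

*(d) For AMS with $k_1\ge2$, the bound in (b) holds. Suppose instead that $k_1=1$ and $k_2\le1$, that each crossing inclusion contains the midpoint of its edge, which is a node, and that the conductances along that edge are symmetric about the midpoint. Then AMS satisfies (a).*

*Proof.* (a) Extend a coefficient vector $u$ by zero to the boundary vertices. Then

$$|Qu|^2\asymp k_1\sum_{pp'\text{ horizontal}}|u_p+u_{p'}|^2+k_2\sum_{pp'\text{ vertical}}|u_p+u_{p'}|^2. \tag{14}$$

The checkerboard substitution $u_p\mapsto(-1)^{p_1+p_2}u_p$ turns the right-hand side into the form of a five-point Dirichlet Laplacian. Its eigenvalues are

$$4k_1\sin^2\frac{\pi j_1}{2n_1}+4k_2\sin^2\frac{\pi j_2}{2n_2},\qquad1\le j_1<n_1,\quad1\le j_2<n_2 .$$

Thus $Q$ has full column rank $(n_1-1)(n_2-1)$, and $\mu^+\asymp\gamma$. Thm. 1 and Eq. 9 give the statements on the eigenvalues and the upper bound.

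On one period of the infinite strip, with $u_0=u_{n_2}=0$,

$$|Q(\xi)u|^2\asymp k_1|1+e^{\mathrm i\xi}|^2|u|^2+k_2\sum_{i=0}^{n_2-1}|u_i+u_{i+1}|^2 .$$

The smallest eigenvalue of $Q(\xi)^*Q(\xi)$ is therefore $\asymp\cos^2(\xi/2)+k_2n_2^{-2}$. It equals $\mu_j(\xi)$, where $j-1\ge0$ is the number of rows of $Q(\xi)$ minus the number of columns. Thm. 2 with $\beta\asymp\sqrt{k_2}/n_2$ gives the lower bound.

(b) Each group of paired vertices contains a horizontal edge. A crossing inclusion on that edge contributes the unit row of the group to $Q$, so $|Qu|\ge|u|$. For GDSW, every row of $Q$ is a unit vector, so $Q^*Q$ is diagonal with integer entries. In both cases $\mu^+\ge1$, and Eq. 9 applies.

(c) Friedrichs' inequality in the vertical direction gives $|v|^2\lesssim n_2^2a(v)$. By Eq. 5, $b_{\rm loc}\lesssim\alpha n_2^2\,a$ on $V$. By Eqs. 4 and 5, $b_{\rm loc}\gtrsim\alpha\,a$ on the $q$-dimensional range of $Z$.

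Every node is nearby some $y_l$. Hence $|v|^2\lesssim a(v)$ on $\ker E$, and $b_{\rm loc}\asymp a$ on this space of codimension $q$. The min-max principle yields

$$\sigma\subset[c/(\alpha n_2^2),\,C/\alpha]\cup[c,C],$$

and Eq. 8 applies.

(d) Consider a horizontal edge $pp'$ with interior endpoints. Its resistance is at most $H/h$, and two inclusions on it are separated by a mesh side of conductance $1$. They therefore contribute rows $(\theta,1-\theta)$ and $(\theta',1-\theta')$ with $|\theta-\theta'|\ge h/H$. These two rows control $|u_p|^2+|u_{p'}|^2$. Every interior vertex lies on such an edge, so $\mu^+\gtrsim1$.

In the symmetric case, take the midpoints as the nodes $y_l$. All nonzero entries of $Q$ then equal $1/2$. Eq. 14 and its analogue for $Q(\xi)$ hold, and the proof of (a) applies. ∎

For a fixed tolerance, Thm. 3 answers our question in two ways.

**Unit square.** Here $n_1=n_2=1/H$ and $\gamma\asymp H^2$. With RGDSW, the lower edge of the upper cluster is $\asymp H^2+1/\alpha$, and $m\gtrsim\min\{1/H,\sqrt\alpha\}$. Once $1/H\ge\sqrt\alpha$, the classical condition number bound has the correct order. Both the smaller paired space and the larger GDSW space need only $O(\ln\alpha)$ iterations, for every $H$.

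**Strip.** Take $n_2=2$ and $k_2=0$. The one-level method needs $O(\ln\alpha)$ iterations for every $N$; cf. [5] for one-level scalability on chains of subdomains. Since $m\le\dim V\lesssim N$, adding RGDSW gives

$$m\asymp\min\{N,\sqrt\alpha\}.$$

For $N\ge\sqrt\alpha$, the coarse space thus increases the iteration count by a factor of at least $c\sqrt\alpha/\ln\alpha$.

The cause is the checkerboard vector, whose averages over the edges cancel. Its slow modulations are almost, but not quite, invisible to the inclusions. The obstruction is one of parity: up to a factor and boundary terms, $Q^*Q$ is the signless Laplacian of the graph of crossed edges, and this graph is bipartite. It can also be removed at no cost in dimension. If each edge is given to one interior endpoint with weight $1$, the rows of $Q$ become unit vectors, and the bound in (b) holds by the same proof.

Table 1 lists the iteration counts reported in [15] for a periodic medium described there as having multiple inclusions along the interfaces. They are floating-point counts for a single right-hand side, so they only illustrate Thm. 3. We have run no new experiments.

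**Table 1** PCG iterations from [15, Table 1] for $\alpha=10^8$ and $H/h=16$. The last column is the dependence on $H$ in Thm. 3 for $k_1\ge2$ and $H\ge\alpha^{-1/2}$, up to the factor $\ln\alpha\,\ln(2/\epsilon)$.

| | $H=1/4$ | $H=1/16$ | $H=1/64$ | Thm. 3 |
|---|---:|---:|---:|:---:|
| AMS | 83 | 238 | 310 | bounded |
| GDSW | 80 | 346 | 407 | bounded |
| RGDSW | 81 | 1,406 | 6,766 | $1/H$ |

When $1/H$ grows from $16$ to $64$, the RGDSW count grows by a factor of $4.8$, against $1.3$ for AMS and $1.2$ for GDSW. Part (d) adds a prediction that can be tested: AMS loses its scalability when the several channels on an edge are replaced by a single centered one.

## 5 Conclusion

For two-valued media with small inclusions and coarse spaces satisfying (A2), the singular values of one sparse matrix determine the 2-OAS spectrum up to constant factors. For periodic media in two dimensions, a branch of singular values that descends to zero forces slow PCG convergence. This identifies a mechanism for the loss of scalability of RGDSW, and it shows that the iteration count is far from monotone in the coarse space.

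Three questions remain open. We have not determined how the constants depend on $H/h$. On the unit square, our upper and lower bounds for RGDSW differ by up to a factor $\ln\alpha\,\ln(2/\epsilon)$. Finally, we proved that RGDSW can be slower than the one-level method only on elongated domains, and we do not know whether it can be slower by a power of $1/H$ on the unit square or cube.
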